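# Prediction errors after learning in Gaussian process regression: a sharp bound for every predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning the hyperparameters of a Gaussian process raises the mean-square error above the predictive variance. The hybrid Cramér–Rao bound quantifies the increase, but it restricts the bias of the learning method, needs a smooth model, and assigns no cost to the kernel. We prove a finite-sample minimax bound for arbitrary predictors and merely continuous models. In white noise, it says that a continuous mean function whose parameter in $\mathbb R^d$ can be estimated with bounded error has minimax risk at least $d\sigma^2$. Thus no such nonlinear model is easier than a linear one. For linear means it returns the hybrid bound at arbitrary test points. For prediction at the training inputs, it charges each kernel hyperparameter twice. The leading constants are optimal. The proof constructs a prior by a fixed-point argument.

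## 1 Introduction

We study the prediction of a function $f$ from $N$ observations
$$y_i=f(x_i)+\varepsilon_i ,$$
where $f$ is a Gaussian process (GP) and the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables. If the mean and covariance functions are known, the smallest mean-square error (MSE) is the predictive variance. Usually they contain hyperparameters that must be learned from the same data, and the error is then larger.

Wågberg, Zachariah, Schön and Stoica (2017) bounded the increase using the hybrid Cramér–Rao bound (HCRB), allowing the mean to be nonlinear in its parameters. Their result assumes unbiased learning or, in a second version, a constant prediction bias. Maximum likelihood and Bayesian methods generally satisfy neither condition in nonlinear models. This leaves open whether the cost they identify belongs to the problem or only to a restricted class of methods.

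Our contribution is to show that the cost is unavoidable, with the same constant, at every sample size. We require that the model be continuous and that the range of its hyperparameters be large relative to what the data can resolve. We assume nothing about derivatives, curvature or the predictor. The same argument gives a sharp cost for kernel hyperparameters.

## 2 Problem formulation and related work

The inputs are arbitrary and $\sigma^2>0$ is known. The mean and covariance functions depend continuously on $\theta$ at the training and test inputs. Then
$$y\sim\mathcal N(m_\theta,\Sigma_\theta),\qquad \Sigma_\theta=K_\theta+\sigma^2I .$$
Let $f_\star$ collect the values of $f$ at finitely many test points. For a predictor $\hat f(y)$, put $\mathrm{MSE}_\theta=\mathbb E_\theta\|f_\star-\hat f\|^2$. For known $\theta$, the best predictor is
$$\check f_\theta(y)=m_{\star,\theta}+W_\theta^\top(y-m_\theta),\qquad W_\theta=\Sigma_\theta^{-1}\operatorname{Cov}_\theta(y,f_\star).$$
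Its MSE is the total predictive variance $\sigma^2_{\star|y}(\theta)$. We study the excess error
$$R(\theta)=\mathrm{MSE}_\theta-\sigma^2_{\star|y}(\theta),$$
beginning with a standard reduction.

**Result 1.** *For every predictor and every compactly supported prior on $\theta$,*
$$\sup_\theta R(\theta)\ \ge\ \mathbb E\operatorname{tr}\operatorname{Cov}\big(\check f_\theta(y)\mid y\big).\tag{1}$$

*Proof.* Orthogonality gives $R(\theta)=\mathbb E_\theta\|\hat f-\check f_\theta\|^2$. Its prior average is minimized by the posterior mean of $\check f_\theta(y)$. ∎

**Remarks:** A supremum is necessary, since the predictor $\check f_{\theta_0}$ has $R(\theta_0)=0$. When the test points are the training inputs,
$$\check f_\theta(y)=y+\sigma^2s_\theta(y),\qquad s_\theta(y)=\nabla_y\ln p(y\mid\theta)=-\Sigma_\theta^{-1}(y-m_\theta).\tag{2}$$

For a fixed kernel and mean parameters $\alpha$, define
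$$\mu(\alpha)=\Sigma^{-1/2}m_\alpha,\qquad \psi(\alpha)=m_{\star,\alpha}-W^\top m_\alpha .$$
If these maps have Jacobians $J$ and $G$, and $M=J^\top J$ is invertible, the bound of Wågberg et al., summed over the test points, is
$$\mathrm{HCRB}(\theta)=\sigma^2_{\star|y}+\operatorname{tr}(GM^{-1}G^\top).\tag{3}$$
With $K=0$, $d$ mean parameters and prediction at the training inputs, it equals $d\sigma^2$. A biased predictor can violate it everywhere, even when the parameter set has no boundary.

**Example 1.** Let $K=0$, $\sigma=1$ and $N=3$, and let $m$ range over the sphere of radius $\rho\ge1$. For predicting $m$, (3) equals 2. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Then $\mathbb E\|y\|=(\rho+\rho^{-1})(2\Phi(\rho)-1)+2\phi(\rho)$. Differentiating in $\rho$ and using $1-\Phi(\rho)\le\phi(\rho)/\rho$ gives
$$\mathbb E\cos\angle(y,m)=(1-\rho^{-2})(2\Phi(\rho)-1)+2\phi(\rho)/\rho\ \ge\ 1-\rho^{-2}.$$
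Hence $\hat f=(\rho-\rho^{-1})y/\|y\|$ has MSE at most $2-\rho^{-2}$ at every point of the model.

Unbiasedness is classically removed by the argument of Hodges and Lehmann (1951), the local asymptotic minimax theorem (Hájek, 1972), or the van Trees inequality (Gill and Levit, 1995). For curved models, these methods reach the constant in (3) asymptotically or with a model-dependent remainder. Butler and Levit (2007) computed the curvature corrections for small noise. Takatsu and Kuchibhotla (2024) cover irregular models, in terms of divergences that must be controlled in each model. Metric geometry converts topological dimension into lower bounds on local size (Guth, 2017; Liokumovich et al., 2022), with losses depending on the dimension. For kernel parameters, the standard corrections are Taylor approximations for plug-in predictors (Kackar and Harville, 1984; Zimmerman and Cressie, 1992).

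We know of no earlier MSE bound that retains the Cramér–Rao constant uniformly over continuous models. Our goal is to prove one.

## 3 Prediction errors after learning with an arbitrary method

Let $\Theta=[-1,1]^d$. This box may parametrize the whole model or any piece of it. We say that it has *accuracy* $\delta$ if some estimator $\tilde\theta$ satisfies
$$\mathbb E_\theta(\tilde\theta_j-\theta_j)^2\le\delta^2\qquad\text{for all }\theta\in\Theta\text{ and }j\le d .$$
This estimator need not be related to the predictor. Set
$$d_\delta=d\,\big(1-(3\delta^2)^{1/3}\big)_+ .$$
All our bounds follow from one inequality.

**Result 2.** *Let $y\sim\mathcal N(m_\theta,\Sigma_\theta)$, where $m_\theta$ and $\Sigma_\theta$ are continuous on $\Theta$ and $0\prec\Sigma_\theta\preceq S$. Put $\kappa=2$ if $m_\theta$ does not depend on $\theta$, and $\kappa=1$ otherwise. There is a prior on $\Theta$ for which $C=\mathbb E\operatorname{Cov}(s_\theta(y)\mid y)$ satisfies*
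$$\boxed{\ \operatorname{tr}(SC)\ \ge\ \kappa\sum_{j=1}^d\big(1-(3v_j)^{1/3}\big),\qquad v_j=\mathbb E\operatorname{Var}(g_j(\theta)\mid y),\ }\tag{4}$$
*for all continuous functions $g_j$ equal to $\pm1$ on the faces $\theta_j=\pm1$. In particular, accuracy $\delta$ implies $\operatorname{tr}(SC)\ge\kappa d_\delta$.*

**Remarks:** The proof attaches $d$ auxiliary labels to $\theta$ and transforms their posterior into $d$ nearly Gaussian scores. A fixed-point theorem selects the prior so that these scores have mean zero under the sampling distribution, except on the boundary of $\Theta$. Unbiasedness is thereby produced by the choice of prior.

The scores are a discrete form of the transformation of Rosenblatt (1952). Transport arguments for information inequalities appear in Artstein et al. (2004) and Rioul (2017). Choosing a prior to calibrate posterior quantiles goes back to Welch and Peers (1963). Balancing one coordinate within another resembles the nested minimal hypersurfaces of Schoen and Yau (1979).

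Besides Brouwer's theorem, we use two standard facts.

* **Gaussian Poincaré inequality** (see Bakry et al., 2014). If $y\sim\mathcal N(m,\Sigma)$ and $h\in C^1$ has finite variance, then $\operatorname{Var}h\le\mathbb E\,\nabla h^\top\Sigma\nabla h$. If $h(2m-y)=h(y)$, the left side can be doubled, because the Hermite expansion of $h$ has no linear term.
* **Kakutani–Fan–Glicksberg theorem** (Glicksberg, 1952). A correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point if it has a closed graph and nonempty convex values.

We also need a lemma, proved in Appendix A. Let $\xi\sim\mathcal N(0,1)$ and let $w$ be a probability vector with $n$ positive entries. Cut $\mathbb R$ into consecutive intervals $I_i$ with $P(\xi\in I_i)=w_i$, and define $q_i(w)=\mathbb E[\xi\mid\xi\in I_i]$.

**Lemma 1.** *The functions $q_i$ are smooth, and the following hold.*

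1. *$\sum w_iq_i=0$, $\ \sum w_iq_i^2\le1$, $\ \sum w_iq_i^4\le3$ and $q_i^2\le2\ln(1/w_i)$.*
2. *$\sum w_iq_i^2\ge1-\omega(\max_iw_i)$, where $\omega\le1$ is a universal nondecreasing function with $\omega(0+)=0$.*
3. *Along any smooth curve of such vectors, $\sum w_i\dot q_i^2\le\sum\dot w_i^2/w_i$.*

*Proof of Result 2.*

**Step 1: labels and scores.** Fix $n$. Let $\pi=(\pi_\ell)$ be a family of probability measures on $\Theta$, indexed by $\ell\in\{1,\dots,n\}^d$. Draw $\ell$ uniformly, then $\theta\sim\pi_\ell$, then $y\sim p(\cdot\mid\theta)$. Define
$$w^j_i=P(\ell_j=i\mid\ell_1,\dots,\ell_{j-1},y),\qquad T_j(\ell,y;\pi)=q_{\ell_j}(w^j).$$
Both are smooth in $y$. For fixed $y$, both are continuous in $\pi$ for the weak topology.

Put $L(y)=\max_\theta p(y\mid\theta)/\min_\theta p(y\mid\theta)$. By compactness, $\ln L(y)\le c(1+\|y\|^2)$, and $\max_\theta p(y\mid\theta)$ has Gaussian decay. Since the labels are uniform, $w^j$ is obtained by normalizing $n$ averages of $p(y\mid\theta)$. Therefore
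$$\frac1{nL(y)}\le w_i^j\le\frac{L(y)}n .$$
Lemma 1 now gives $|T_j|\le c_n(1+\|y\|)$ uniformly in $\pi$, and
$$\mathbb E[T_j\mid y]=0,\qquad 1-\epsilon_n\le\mathbb ET_j^2\le1,\qquad\mathbb ET_j^4\le3.\tag{5}$$
Here $\epsilon_n=\int\omega(L(y)/n)\max_\theta p(y\mid\theta)\,dy$ does not depend on $\pi$, and it tends to zero by dominated convergence.

Define the bias of each score by
$$b_j(\ell,\theta;\pi)=\int T_j(\ell,y;\pi)\,p(y\mid\theta)\,dy .$$
It is a version of $\mathbb E[T_j\mid\ell,\theta]$. By dominated convergence, it is jointly continuous in $(\theta,\pi)$.

**Step 2: an inequality valid for every $\pi$.** Bayes' formula gives
$$\mathbb E[s_\theta(y)\mid\ell,y]-\mathbb E[s_\theta(y)\mid y]=\nabla_y\ln P(\ell\mid y)=\sum_j\nabla_y\ln w^j_{\ell_j}.$$
The $j$th summand depends only on $(\ell_1,\dots,\ell_j,y)$ and has mean zero given $(\ell_1,\dots,\ell_{j-1},y)$. The summands are thus uncorrelated. For any direction $e\in\mathbb R^N$, the law of total variance and Lemma 1(3) yield
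$$e^\top Ce\ \ge\ \sum_j\mathbb E\big(\partial_e\ln w^j_{\ell_j}\big)^2\ \ge\ \sum_j\mathbb E(\partial_eT_j)^2 .$$
Sum over the columns $e$ of $S^{1/2}$, use $S\succeq\Sigma_\theta$, and apply the Poincaré inequality given $(\ell,\theta)$:
$$\operatorname{tr}(SC)\ \ge\ \sum_j\mathbb E\,\nabla T_j^\top\Sigma_\theta\nabla T_j\ \ge\ \kappa\sum_j\big(\mathbb ET_j^2-\mathbb Eb_j^2\big).\tag{6}$$
If $m_\theta\equiv m$, every likelihood is symmetric about $m$, and so is $T_j$. This justifies $\kappa=2$ in that case.

**Step 3: choice of $\pi$.** Consider the continuous function
$$\Gamma(\ell,\theta;\pi)=\sum_j\big(|b_j|-\theta_jb_j\big)\ \ge0 .$$
It vanishes exactly when, for each $j$,
$$b_j=0\quad\text{or}\quad\theta_j=\operatorname{sign}b_j.\tag{7}$$
Fix $\ell$ and $\pi$, and let $\Pi$ be the projection onto $\Theta$. By Brouwer's theorem, the map $\theta\mapsto\Pi(\theta+b(\ell,\theta;\pi))$ has a fixed point. Every such point satisfies (7). Hence
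$$\mathcal F(\pi)=\Big\{\pi':\ \int\Gamma(\ell,\theta;\pi)\,\pi'_\ell(d\theta)=0\ \text{ for all }\ell\Big\}$$
is nonempty, as it contains a family of point masses. It is also convex. The families $\pi$ form a compact convex set, and the joint continuity of $\Gamma$ makes the graph of $\mathcal F$ closed. There is therefore a $\pi\in\mathcal F(\pi)$. For this $\pi$, (7) holds almost surely.

**Step 4: the boundary term.** By (7), $|b_j|=b_jg_j(\theta)$ almost surely. Using (5),
$$\mathbb E|b_j|=\mathbb E[T_jg_j]=\mathbb E\big[T_j\,(g_j-\mathbb E[g_j\mid y])\big]\le\sqrt{v_j}.$$
Jensen's inequality gives $\mathbb Eb_j^4\le3$, so by Hölder's inequality
$$\mathbb Eb_j^2\le(\mathbb E|b_j|)^{2/3}(\mathbb Eb_j^4)^{1/3}\le(3v_j)^{1/3}.$$
Inserting this and (5) into (6) proves (4) up to an error $\kappa d\epsilon_n$, with the marginal law of $\theta$ as prior.

**Step 5: the limit.** As $n\to\infty$, these priors have a weakly convergent subsequence. Let $h(\theta,y)$ be continuous with $|h|\le c(1+\|y\|)$. Under a prior $\nu$,
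$$\mathbb E\operatorname{Var}(h\mid y)=\int\left[\int h^2p(y\mid\theta)\,d\nu-\frac{\big(\int h\,p(y\mid\theta)\,d\nu\big)^2}{\int p(y\mid\theta)\,d\nu}\right]dy .$$
The bracket is continuous in $\nu$ and is dominated by the integrable function $\max_\theta h^2p(y\mid\theta)$. Thus $C$ and the $v_j$ converge along the subsequence, and (4) holds for the limiting prior.

For the last assertion, take $g_j=\theta_j$, for which $v_j\le\delta^2$. ∎

### 3.1 Learning the mean function

Fix the kernel and let $\theta=\alpha$. The resulting bound holds all the more when the kernel is unknown.

We replace the derivatives in (3) by differences. For a random pair $(\alpha,\alpha')\in\Theta^2$, write $\Delta\mu=\mu(\alpha)-\mu(\alpha')$, and similarly $\Delta\psi$ and $\Delta\alpha$. Define
$$H(t)=\inf\Big\{\tfrac12\mathbb E\|\Delta\psi\|^2:\ B=\tfrac12\mathbb E\,\Delta\mu\Delta\mu^\top\preceq I,\ \ \operatorname{tr}B\ge t\Big\},$$
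where the infimum is over laws of the pair. This is a convex program.

For $A\succeq0$, let $\Lambda_t(A)$ be the sum of its $t$ smallest eigenvalues, interpolated linearly between integers. Inspecting the diagonal of $B$ in an eigenbasis of $A$ shows that
$$0\preceq B\preceq I,\quad\operatorname{tr}B\ge t\quad\Longrightarrow\quad\operatorname{tr}(AB)\ge\Lambda_t(A).\tag{8}$$

**Result 3.** *For every continuous mean function, all test points and every predictor,*
$$\boxed{\ \sup_{\alpha\in\Theta}\big[\mathrm{MSE}_\alpha-\sigma^2_{\star|y}\big]\ \ge\ H(t)\ }\tag{9}$$
*in each of these two cases:*

* *$t=d_\delta$, if $\Theta$ has accuracy $\delta$;*
* *$t=\min\{(1-\epsilon)d,\ \epsilon^3r^2/12\}$ for any $\epsilon\in(0,1)$, if $\mu$ maps opposite faces of $\Theta$ to sets at distance at least $r>0$.*

*Moreover:*

*(a) If $\|\Delta\psi\|^2\ge\gamma\|\Delta\mu\|^2$ for all pairs, with $\gamma\ge0$, then $H(t)\ge\gamma t$.*

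*(b) If the test points are the training inputs, then $H(t)\ge\sigma^4\Lambda_t(\Sigma^{-1})$.*

*(c) If the mean is linear in $\alpha$ and $M$ is invertible, then $H(t)\ge\Lambda_t(M^{-1/2}G^\top GM^{-1/2})$.*

*If $\alpha$ ranges over $\mathbb R^d$ and some estimator of $\alpha$ has bounded MSE, then $\sup_\alpha R(\alpha)$ obeys the lower bounds in (a)–(c) with $t=d$.*

**Remarks:** First, at $t=d$ the bound in (c) is exactly the term $\operatorname{tr}(GM^{-1}G^\top)$ in (3), which universal kriging attains. The bound in (b) is attained by a linear mean spanning the $d$ leading eigenvectors of $\Sigma$. For prediction at the training inputs, the easiest model covered by the last assertion is therefore linear, whatever the kernel.

Second, (9) also recovers (3) for nearly linear means. Evaluate $J$ and $G$ at one point and let $h=\operatorname{tr}(GM^{-1}G^\top)$. Suppose that all pairs satisfy
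$$\|\Delta\mu-J\Delta\alpha\|\le\eta\|J\Delta\alpha\|,\qquad\|\Delta\psi-G\Delta\alpha\|\le\eta\sqrt h\,\|J\Delta\alpha\| .$$
For a feasible law, set $A=\frac12M^{1/2}\mathbb E[\Delta\alpha\Delta\alpha^\top]M^{1/2}$. Minkowski's inequality gives
$$\sqrt t\le(1+\eta)\sqrt{\operatorname{tr}A},\qquad\sqrt{\lambda_{\max}(A)}\le1+\eta\sqrt{\operatorname{tr}A},$$
$$\big(\tfrac12\mathbb E\|\Delta\psi\|^2\big)^{1/2}\ge\sqrt h\,\big(\sqrt{\lambda_{\min}(A)}-\eta\sqrt{\operatorname{tr}A}\big).$$
For fixed $d$, the first two inequalities force $A\to I$ as $\eta\to0$ and $t\to d$. The third then gives $H(t)\ge(1-o(1))h$.

Third, the condition involving $r$ uses only lower bounds on distances. Packing arguments also require upper bounds, which continuity does not quantify.

*Proof.* Apply Result 2 with $S=\Sigma$, and let $\alpha,\alpha'$ be independent draws from the posterior given $y$. Since $s_\alpha(y)=-\Sigma^{-1}y+\Sigma^{-1/2}\mu(\alpha)$,
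$$B=\mathbb E\operatorname{Cov}(\mu\mid y)=\Sigma^{1/2}C\,\Sigma^{1/2}.$$
The estimator $\Sigma^{-1/2}y$ of $\mu$ has error covariance $I$, so $B\preceq I$. In the first case, Result 2 gives $\operatorname{tr}B\ge d_\delta$.

In the second case, let $D_j(\alpha)$ be the distance from $\mu(\alpha)$ to the image of the face $\alpha_j=-1$. Take $g_j=\min\{1,2D_j/r-1\}$. Then $|\Delta g_j|\le2\|\Delta\mu\|/r$, so $v_j\le4\operatorname{tr}B/r^2$. If $\operatorname{tr}B<\epsilon^3r^2/12$, then (4) gives $\operatorname{tr}B\ge(1-\epsilon)d$.

The pair is thus feasible for $H(t)$ in both cases. Since $\check f_\alpha=W^\top y+\psi(\alpha)$, the right side of (1) equals $\frac12\mathbb E\|\Delta\psi\|^2$. This proves (9).

Part (a) is immediate. For (b), we have $\psi=\sigma^2\Sigma^{-1/2}\mu$, and (8) applies. For (c), the matrix $O=JM^{-1/2}$ has orthonormal columns, $\Delta\mu$ lies in their span, and $\Delta\psi=GM^{-1/2}O^\top\Delta\mu$. Apply (8) with $O^\top BO$ in place of $B$.

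For the last assertion, the box $[-\rho,\rho]^d$, rescaled to $\Theta$, has accuracy $O(1/\rho)$. Let $\rho\to\infty$. ∎

**Example 1 (cont'd).** Replace the sphere by the graph $m_\alpha=(\alpha_1,\alpha_2,h(\alpha))$ of any continuous function on $\mathbb R^2$. The first two observations estimate $\alpha$ with bounded MSE, so every predictor has worst-case MSE at least 2. The graph may contain many spherical caps, but the advantage found on the sphere cannot be maintained across all of it.

### 3.2 Learning the kernel

The bound (3) contains no term for the kernel parameters. The next result supplies one. For a linear mean $m=U\alpha$, with $U$ of full column rank, let the columns of $Q$ be an orthonormal basis of $\operatorname{range}(U)^\perp$. Call $z=Q^\top y$ the contrasts. A known zero mean corresponds to $Q=I$.

**Result 4.** *Let the test points be the training inputs, and let the predictor be arbitrary.*

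*(a) Suppose that both mean and kernel depend continuously on $\theta\in\Theta$, that $\Theta$ has accuracy $\delta$, and that $\Sigma_\theta\preceq\lambda I$. Then $\sup_\theta R(\theta)\ge\sigma^4d_\delta/\lambda$.*

*(b) Suppose that $m=U\alpha$ with $\alpha$ unrestricted, and that the kernel depends continuously on $\beta\in[-1,1]^d$. Assume accuracy $\delta$ for $\beta$ based on $z$, and $\operatorname{Cov}_\beta z\preceq S$. Then*
$$\boxed{\ \sup_{\alpha,\beta}\big[\mathrm{MSE}_{\alpha,\beta}-\mathrm{HCRB}(\beta)\big]\ \ge\ \frac{2\sigma^4d_\delta}{\lambda_{\max}(S)} .\ }\tag{10}$$
*If also $\operatorname{Cov}_\beta z\succeq(1-a)S$ with $0<a<1$, the right side can be replaced by $\sigma^4c\,\Lambda_{2d_\delta/c}(S^{-1})$, where $c=a^2/(1-a)$.*

**Remark:** The factor 2 is optimal (Section 4.2). The refinement matters for dense inputs, where $\lambda_{\max}(S)$ is large.

*Proof.* Part (a) follows from (1), (2) and Result 2 with $S=\lambda I$.

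For (b), apply Result 2 to $z$, whose mean is zero. We obtain a prior on $\beta$ with $\operatorname{tr}(SC)\ge2d_\delta$, where $C=\mathbb E\operatorname{Cov}(s_\beta(z)\mid z)$. Appendix B shows that the left side of (10) is at least $\sigma^4\operatorname{tr}C$. This proves (10).

For the refinement, compare the posterior mean of $s_\beta(z)$ with the estimator $-S^{-1}z$. Writing $V_\beta=S^{-1/2}(\operatorname{Cov}_\beta z)S^{-1/2}$, we get
$$S^{1/2}CS^{1/2}\preceq\mathbb E\big[V_\beta^{-1}(I-V_\beta)^2\big]\preceq cI .$$
Now apply (8) with $A=S^{-1}$ and $B=S^{1/2}CS^{1/2}/c$. ∎

## 4 Examples

The test points are the training inputs unless stated otherwise.

### 4.1 A nonlinear trend

Let $F:\mathbb R^d\to\mathbb R^d$ be continuous. Let the mean be the trajectory $(\alpha,F(\alpha),\dots,F^k(\alpha))$ from an unknown initial state $\alpha\in\mathbb R^d$. The Fisher information need not exist. For chaotic dynamics it can grow exponentially in $k$.

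The first $d$ observations estimate $\alpha$ with bounded MSE. Result 3 therefore gives
$$\sup_\alpha R(\alpha)\ \ge\ \sigma^4\sum_{i=1}^d\frac1{\lambda_i(\Sigma)},\qquad\lambda_1\ge\lambda_2\ge\cdots,$$
for every $F$, every $k$ and every predictor. In white noise the bound is $d\sigma^2$, which linear dynamics attain.

### 4.2 Unknown kernels

*Sharpness.* Split the inputs into $d$ groups of size $n\ge3$. Let the mean be zero and let $\Sigma_\beta$ be block diagonal, with blocks $\lambda_jI_n$. Here $\lambda_j=\lambda(1-a(1-\beta_j)/2)$ and $(1-a)\lambda\ge\sigma^2$. The group mean squares give $\delta^2=8/(na^2)$.

On group $j$, the James–Stein predictor $y-\sigma^2(n-2)y/\|y\|^2$ has excess error
$$\sigma^4\,\mathbb E\Big[\|y\|^2\Big(\frac{n-2}{\|y\|^2}-\frac1{\lambda_j}\Big)^2\Big]=\frac{2\sigma^4}{\lambda_j}$$
(Efron and Morris, 1973). Its total excess is at most $2d\sigma^4/((1-a)\lambda)$. The ratio of this to (10) tends to one as $a\to0$ and $na^2\to\infty$.

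*Stationary series.* Take inputs $1,\dots,N$ with $N>d$, zero mean, and a stationary kernel with $\Sigma_\beta\preceq\lambda I$. Suppose that the covariance at lag $j$ is $c_j+a\beta_j$ for $1\le j\le d$. All other lags may depend on $\beta$ in any continuous way.

The unbiased sample autocovariance at lag $j$ has variance at most $\lambda^2/(N-j)$. Thus (10) holds with $\delta^2=\lambda^2/(a^2(N-d))$. The worst-case excess per test point is at least $(1-O(N^{-1/3}))\,2d\sigma^4/(\lambda N)$, while (3) gives zero.

### 4.3 The role of the assumptions

In these examples $K=0$ and $\sigma=1$.

*Continuity is needed.* Let $m_\alpha=(\alpha,c\lfloor\alpha/\eta\rfloor)$ with $\alpha\in\mathbb R$. Decoding the integer from $y_2$ gives worst-case MSE at most $\eta^2+o(1)$ as $c\to\infty$. This can be arbitrarily small.

*Differences are needed in $H$.* With one training input and two test points, let $\mu(\alpha)=\alpha$ and $\psi(\alpha)=\eta(\cos(\alpha/\eta),\sin(\alpha/\eta))$. Then (3) equals 1, but the zero predictor has MSE $\eta^2$.

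*The order $\min\{d,r^2\}$ is optimal.* For linear means the excess is at most $d$. For
$$m_\alpha=\frac r{\sqrt2}\bigotimes_{j=1}^d\Big(\cos\tfrac{\pi(1+\alpha_j)}4,\ \sin\tfrac{\pi(1+\alpha_j)}4\Big),$$
opposite faces have orthogonal images, at distance $r$. The zero predictor has MSE $r^2/2$.

## 5 Discussion

The cost of learning a mean function persists, with its Cramér–Rao constant, when both unbiasedness and smoothness are dropped. Continuity and a well-resolved parameter range are enough. Learning the kernel adds a cost that the HCRB omits. Its factor of two arises because a zero-mean Gaussian likelihood is an even function of the data.

Several questions remain. Our relative remainder is of order $\delta^{2/3}$, whereas the true order for a bounded normal mean is $\delta^2$ (Bickel, 1981). Result 4 concerns the training inputs and a known noise level. Finally, we have shown that the mean cost and the doubled kernel cost add only for linear means. For nonlinear means, Result 4(a) counts each hyperparameter once.

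## Appendix A. Proof of Lemma 1

If $I_i=(u_{i-1},u_i]$, then $q_i=(\phi(u_{i-1})-\phi(u_i))/w_i$, which is smooth in $w$.

*Part 1.* The moment statements follow from the tower property and Jensen's inequality. Jensen's inequality also gives $w_ie^{tq_i}\le\mathbb Ee^{t\xi}=e^{t^2/2}$. Take $t=q_i$.

*Part 2.* The quantity $1-\sum w_iq_i^2$ is the squared $L^2$ distance from $\xi$ to the functions that are constant on each $I_i$. Let $\omega(t)$ be its supremum over all $n$ and all $w$ with $\max_iw_i\le t$.

Let $\xi_c$ be $\xi$ clipped to $[-c,c]$. It varies by at most $t/\phi(c)$ on each $I_i$. Hence
$$\sqrt{\omega(t)}\le\|\xi-\xi_c\|_2+t/\phi(c).$$
Let $t\to0$ and then $c\to\infty$.

*Part 3.* Let $\chi$ be the step function equal to $\dot w_i/w_i$ on $I_i$. Then $\mathbb E\chi(\xi)=0$ and $\mathbb E\chi(\xi)^2=\sum\dot w_i^2/w_i$. Following Stein (1972), put
$$\zeta(u)=\frac1{\phi(u)}\int_{-\infty}^u\chi\phi=-\frac1{\phi(u)}\int_u^\infty\chi\phi .$$
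This function is continuous, and $|\zeta|\le\sqrt{\pi/2}\,\max|\chi|$. We have
$$q_i=\int_0^1u_i(t)\,dt,\qquad u_i(t)=\Phi^{-1}(w_1+\dots+w_{i-1}+tw_i).$$
The derivative of $u_i(t)$ along the curve is $\zeta(u_i(t))$. It is locally uniformly bounded, so we may differentiate under the integral. This gives $\dot q_i=\mathbb E[\zeta(\xi)\mid\xi\in I_i]$, and hence $\sum w_i\dot q_i^2\le\mathbb E\zeta^2$.

Let $h$ be a primitive of $\zeta$. It is Lipschitz, and $(\zeta\phi)'=\chi\phi$ almost everywhere. Integration by parts, the Cauchy–Schwarz inequality and the Poincaré inequality give
$$\mathbb E\zeta^2=-\mathbb E[h\chi]\le\big(\operatorname{Var}h\cdot\mathbb E\chi^2\big)^{1/2}\le\big(\mathbb E\zeta^2\cdot\mathbb E\chi^2\big)^{1/2}.$$
Thus $\mathbb E\zeta^2\le\mathbb E\chi^2$. ∎

## Appendix B. Removing a linear mean

We show that the left side of (10) is at least $\sigma^4\operatorname{tr}C$. We may assume $U^\top U=I$. Give $\beta$ the prior chosen in the proof of Result 4, and independently let $\alpha\sim\mathcal N(0,\tau I)$. Put $A_\tau=(\Sigma_\beta+\tau UU^\top)^{-1}$.

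Given $(\beta,y)$, the vector $f_\star$ has mean $y-\sigma^2A_\tau y$ and covariance $\sigma^2I-\sigma^4A_\tau$. The prior average of the MSE of any predictor is therefore at least
$$\mathbb E\big[N\sigma^2-\sigma^4\operatorname{tr}A_\tau\big]+\sigma^4\,\mathbb E\operatorname{tr}\operatorname{Cov}(A_\tau y\mid y).\tag{11}$$

Here $M=U^\top\Sigma_\beta^{-1}U$ and $G=\sigma^2\Sigma_\beta^{-1}U$. By the matrix inversion lemma, uniformly in $\beta$ as $\tau\to\infty$,
$$A_\tau U=\Sigma_\beta^{-1}U(I+\tau M)^{-1}=O(\tau^{-1}),$$
$$A_\tau\to\Sigma_\beta^{-1}-\Sigma_\beta^{-1}UM^{-1}U^\top\Sigma_\beta^{-1}=Q(Q^\top\Sigma_\beta Q)^{-1}Q^\top .$$
The last equality holds because both sides annihilate $U$ and map $\Sigma_\beta Q$ to $Q$. Comparing with (3), the first term of (11) tends to $\mathbb E\,\mathrm{HCRB}(\beta)$.

For the second term, write $y=\sqrt\tau\,Uu+Qz$. Given $\beta$, the pair $(u,z)$ is centered Gaussian, with covariance tending to $\operatorname{diag}(I,Q^\top\Sigma_\beta Q)$. At each fixed $(u,z)$, we have $A_\tau y\to-Qs_\beta(z)$. Both limits are uniform in $\beta$. The posterior of $\beta$ given $(u,z)$ thus converges in total variation to its posterior given $z$.

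By Fatou's lemma, the lower limit of the second term is at least $\sigma^4\operatorname{tr}C$. Subtracting $\mathbb E\,\mathrm{HCRB}(\beta)$ from (11) completes the proof. ∎
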